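# When the Kac limit of a spin glass is not mean-field: Spatial modulation from competing replica and conventional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of an infinite-range spin glass is found by maximizing an action over the replica overlap and then minimizing over the self-overlap. We ask whether the same value is obtained when the interactions have a long but finite range, as is known for Ising spins. For two-body Gaussian models with bounded scalar spins and a nonnegative, positive-definite variance kernel, we prove that it need not be. The Kac free energy always lies between the max-min and the min-max of the action, and whenever it is strictly below the min-max, the self-overlap is modulated on the scale of the interaction range. We give two sufficient conditions for this and realize both. One example has four-state spins in zero field, a mean-field equilibrium with no replica order, and a kernel with two length scales. The other is a soft-spin model at low temperature, for which mean-field theory fails for every such kernel in every dimension.

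## 1 Introduction

### 1.1 Opening remarks

Infinite-range models are usually connected to finite dimensions through the Kac limit, in which the volume and then the interaction range are sent to infinity. For attractive interactions, Lebowitz and Penrose showed that this limit reproduces mean-field theory [1]. The classical counterexamples use partly repulsive potentials [2]. For Ising spin glasses whose couplings have a positive-definite variance profile, Franz and Toninelli, building on work of Guerra and Toninelli, proved that the Kac limit is again mean-field [3, 4].

Each of these theorems involves one kind of order parameter. Baldwin and Swingle [5] considered spin glasses with two kinds: a replica overlap $Q$, and a "conventional" order parameter $R$ such as the self-overlap. They argued that one must maximize the action over $Q$ before minimizing over $R$, and showed that the opposite order can give a different answer. This min-max prescription is a theorem for infinite-range models with convex covariance [6–8] (see Ref. [9] for non-convex models). Ref. [5] ends by asking what remains of its conclusions outside mean-field theory.

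Here we ask whether the min-max value is the Kac limit at all. *It need not be.* Since $R$ is minimized and $Q$ is maximized, their gradients enter the free energy with opposite signs. If $Q$ varies more strongly than $R$, the system gains by becoming inhomogeneous. This happens even though the kernel is nonnegative, positive-definite and translation-invariant. To our knowledge the effect has not been noticed before.

Two limitations should be stated at the outset. We treat only two-body interactions between bounded scalar spins. Also, we prove bounds on the free energy and modulation at the scale of the interaction range, but we do not identify the optimal pattern or prove that it has long-range order.

### 1.2 An example: two identical populations

Let $\mu$ be a finite nonzero measure on $[-L,L]$, which includes all single-site terms. Given a symmetric $N\times N$ matrix $W$ with nonnegative entries and independent standard Gaussians $g_{ij}$, set

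$$
H_W(\sigma)=\frac1{\sqrt2}\sum_{i,j}\sqrt{W_{ij}}\,g_{ij}\sigma_i\sigma_j,\qquad Z_W=\int e^{-\beta H_W}d\mu^{\otimes N},\qquad f_W=-\frac{\mathbb E\log Z_W}{N\beta}. \tag{1}
$$

We call $W$ *admissible* if it is also positive semidefinite with unit row sums, so that $0\le W\le I$. We write $(x,y)=N^{-1}\sum_ix_iy_i$, and $\operatorname{avg}$ for the average over sites. Products of vectors are taken entrywise.

The infinite-range model is $W_{ij}=1/N$, and we denote its limiting free energy by $f_{\rm MF}$. To express it, let a *path* be a bounded nondecreasing function $T:[0,1]\to[0,\infty)$, with $L^2$ norm $\|T\|$ and distribution function $\zeta(s)=|\{u:T(u)\le s\}|$. For $r\in\mathbb R$, let $\Psi(s,h)$ solve the Parisi equation

$$
\partial_s\Psi+\tfrac12\big(\Psi''+\zeta\Psi'^2\big)=0,\qquad \Psi(s,h)=\log\int e^{\beta h\sigma+\beta^2(r-s)\sigma^2/2}d\mu(\sigma)\quad\text{for }s\ge\sup T, \tag{2}
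$$

where primes on $\Psi$ denote $h$-derivatives. Put $\psi(r,T)=\Psi(0,0)$. Then [6–8]

$$
f_{\rm MF}=\min_Rf(R),\qquad f(R)=\max_QS(R,Q),\qquad S(R,Q)=\frac\beta4\big(R^2-\|Q\|^2\big)-\frac{\psi(R,Q)}\beta. \tag{3}
$$

An *equilibrium* is a pair $(R,Q)$ in which $R$ minimizes $f$ and $Q$ maximizes $S(R,\cdot)$. The annealed free energy is $f_{\rm A}=\min_RS(R,0)$.

For a general admissible $W$, give each site its own number $R_i$ and path $Q_i$. The corresponding action is

$$
S_W(R,Q)=\frac\beta4\Big[(R,WR)-\int_0^1\big(Q(u),WQ(u)\big)du\Big]-\frac1\beta\operatorname{avg}\psi(WR,WQ). \tag{4}
$$

Define the nonnegative gradient energy $\mathcal G(x)=(x,W(I-W)x)$, and $\mathcal G(Q)=\int_0^1\mathcal G(Q(u))du$. Comparing Eqs. (3) and (4) gives the exact identity

$$
S_W(R,Q)=\operatorname{avg}S(WR,WQ)+\frac\beta4\big[\mathcal G(R)-\mathcal G(Q)\big]. \tag{5}
$$

Consider two identical populations of spins, described by a $2\times2$ matrix $W$ with eigenvalues $1$ and $\lambda\in(0,1)$. The last term of Eq. (5) is then

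$$
\frac{\beta\lambda(1-\lambda)}{16}\Big[(R_1-R_2)^2-\|Q_1-Q_2\|^2\Big].
$$

For Ising spins the self-overlap is fixed, and maximizing over $Q$ favors $Q_1=Q_2$. If $Q$ is held at zero, minimizing over $R$ favors $R_1=R_2$. When both are present, however, a difference in $R$ can force a larger difference in $Q$, and the two populations then gain by being different.

### 1.3 Summary of results

A *kernel* is an even probability density $w$ on $\mathbb R^d$ whose Fourier transform $\hat w$ is nonnegative. The Kac model with range $\ell$ on the discrete torus of side $n$ has $N=n^d$ and the admissible matrix

$$
W_{ij}=\int_{C_i}\int_{C_j}\sum_{m\in\mathbb Z^d}\ell^{-d}\,w\Big(\frac{x-y+nm}\ell\Big)dx\,dy, \tag{6}
$$

where $C_i$ is the unit cube at site $i$. By the Kac limit we mean $\ell\to\infty$ with $n/\ell\to\infty$, which includes taking $n\to\infty$ first. Let $f_w^-$ and $f_w^+$ be the lower and upper limits of $f_W$.

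Our first result is that the two orders of extremization bracket the Kac limit.

**Theorem 1.** *For all $\mu$, $\beta$, $d$ and every kernel $w$,*

$$
f_{\rm A}\le\sup_Q\min_RS(R,Q)\le f_w^-\le f_w^+\le\min_R\max_QS(R,Q)=f_{\rm MF}. \tag{7}
$$

*Moreover, for each $\Delta>0$ there is an $\eta=\eta(\Delta,\mu,\beta)>0$ with the following property. If $f_w^+\le f_{\rm MF}-\Delta$, then the disorder-averaged Gibbs probability of $\{\mathcal G(\sigma^2)\le\eta\}$ vanishes in the Kac limit.*

Thus the Kac limit is mean-field whenever the min and the max commute. This covers Ising spins, for which $S$ is a function of $R$ plus a function of $Q$. It also covers every model with $f_{\rm MF}=f_{\rm A}$.

To interpret the second statement, note that $\mathcal G(\sigma^2)$ is the structure factor of $\sigma_i^2$ summed against $\hat W(1-\hat W)$. This weight is negligible at wavelengths much longer or much shorter than $\ell$. A positive value therefore excludes both a homogeneous self-overlap and macroscopic phase separation.

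The next two theorems show that the last inequality in Eq. (7) can be strict. The first concerns first-order transitions. Let $\chi=\beta\big(R-\int_0^1Q\,du\big)$ denote the local susceptibility of an equilibrium.

**Theorem 2.**

*(a) Suppose that $R_1<R_2$ both minimize $f$, and that $\|Q_2-Q_1\|>R_2-R_1$ for all equilibria $(R_1,Q_1)$ and $(R_2,Q_2)$. Then in every dimension $f_w^+<f_{\rm MF}$ for some mixture $w$ of two centered Gaussians.*

*(b) Suppose that $\mu$ is even and $R_1<R_2$ both minimize $f$. The inequality required in (a) holds if every equilibrium at $R_1$ has $\chi=1$. An equilibrium has $\chi=1$ whenever the support of its overlap distribution accumulates at $0$.*

*(c) For $\beta=1$ there is an even measure $\mu$ on four points whose only equilibrium is $(R,Q)=(1,0)$, and for which, in every dimension, $f_w^+<f_{\rm MF}$ for some mixture $w$ of two centered Gaussians.*

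Part (c) bears on a distinction stressed in Ref. [5], between $f_{\rm MF}=f_{\rm A}$ and the absence of replica order. The first property guarantees that the mean-field free energy survives in the Kac limit. The second does not.

The other mechanism needs no phase coexistence and works for every kernel. Let $\langle\cdot\rangle_{s,h}$ denote the normalized single-site measure appearing in Eq. (2), and let $z$ be a standard Gaussian. The replica-symmetric saddle points are the fixed points $(R,q)$ of

$$
F(r,t)=(F_1,F_2)=\Big(\mathbb E\langle\sigma^2\rangle_{t,\sqrt tz},\ \mathbb E\langle\sigma\rangle_{t,\sqrt tz}^2\Big). \tag{8}
$$

Let $J$ be the Jacobian of $F$ at such a point. The eigenvalues of $I-J$ are the *longitudinal de Almeida–Thouless eigenvalues* [10]. We call the saddle point *strictly replica symmetric* if the quantity $\kappa$ of Eq. (19) below is less than one. This implies that the replicon eigenvalue is positive and that $Q\equiv q$ is the unique maximizer of $S(R,\cdot)$.

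**Theorem 3.**

*(a) Suppose that an equilibrium is a strictly replica symmetric saddle point with $q>0$, at which $I-J$ has two distinct negative eigenvalues. Then there is a $\Delta>0$ such that $f_w^+\le f_{\rm MF}-\Delta$ for every kernel in every dimension.*

*(b) There are a smooth convex function $U$ and a constant $L_0$ such that, whenever $\beta\ge L\ge L_0$, the model with $d\mu=e^{-\beta U(\sigma)}\mathbf 1_{|\sigma|\le L}d\sigma$ has a unique equilibrium, and this equilibrium satisfies the hypotheses of (a).*

Part (b) is of interest even at infinite range. The longitudinal eigenvalues of the Ghatak–Sherrington model [11] are known to become complex [12], and it has been proposed that stability should mean positivity of their real parts [13]. A footnote of Ref. [5] likewise expects the dominant saddle point to have positive eigenvalues. Here both eigenvalues are negative at the exact equilibrium.

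The signs of these eigenvalues depend on how fluctuations of $R$ are normalized relative to those of $Q$. The matrix $I-J$ corresponds to weighting all entries of the overlap matrix equally, so that the bare quadratic term of the replicated action is proportional to the identity. Part (a) shows that this normalization has a physical meaning: its negative eigenvalues detect an instability at nonzero wavevector. The instability resembles Turing's [14], with $R$ as activator and $Q$ as inhibitor.

Sec. 2 collects the tools, which are adaptations of standard ones. Secs. 3, 4 and 5 prove the three theorems in order.

## 2 The action and the free energy

### 2.1 The single-site problem

We use the standard regularity theory of Eq. (2) [15, 16], which relies only on the terminal condition being smooth with bounded derivatives. The $h$-derivatives of $\Psi$ are bounded and continuous, with $|\Psi'|\le\beta L$. Both $\Psi$ and these derivatives depend continuously, locally uniformly, on $r$, on $T\in L^1$, and on $\mu$ in the weak topology.

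Let $B$ be a Brownian motion, and let $dX_s=\zeta(s)\Psi'(s,X_s)ds+dB_s$ with $X_0=0$. Along $(s,X_s)$, Itô's formula gives

$$
d\Psi'=\Psi''dB,\qquad d\Psi''=-\zeta\Psi''^2ds+\Psi'''dB. \tag{9}
$$

Hence $m_s=\Psi'(s,X_s)/\beta$ is a martingale, and

$$
\Gamma_{r,T}(s):=\mathbb E\,m_s^2\in[0,L^2],\qquad\Gamma_{r,T}'(s)=\beta^{-2}\,\mathbb E\,\Psi''(s,X_s)^2. \tag{10}
$$

For $s\ge\sup T$, the average $\langle\varphi(\sigma)\rangle_{s,X_s}$ of any bounded $\varphi$ is a martingale. Differentiating Eq. (2) in $r$ gives $\partial_r\psi=\frac{\beta^2}2\mathbb E\langle\sigma^2\rangle_{s,X_s}$ for any such $s$. For a constant path $t$ we have $\Gamma_{r,t}(t)=F_2(r,t)$ and

$$
\partial_r\psi=\tfrac{\beta^2}2F_1,\qquad\partial_t\psi=-\tfrac{\beta^2}2F_2. \tag{11}
$$

The following lemma is a tangent-line form of the convexity discovered by Auffinger and Chen [15], proved by their control argument.

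**Lemma 4.** *For all $r$ and all paths $T,\tilde T$,*

$$
\psi(r,\tilde T)\ge\psi(r,T)-\frac{\beta^2}2\int_0^1du\int_{T(u)}^{\tilde T(u)}\Gamma_{r,T}(s)\,ds. \tag{12}
$$

*Proof.* Take $s_*$ above both paths, so that $\tilde\Psi(s_*,\cdot)=\Psi(s_*,\cdot)$. Let $\tilde X_s=B_s+\beta\int_0^s\tilde\zeta m$, where $m$ is the martingale of $T$. The drift of $\tilde\Psi(s,\tilde X_s)$ is $\tilde\zeta(\beta m\tilde\Psi'-\tilde\Psi'^2/2)\le\tilde\zeta\beta^2m^2/2$. Therefore

$$
\psi(r,\tilde T)\ge\mathbb E\Psi(s_*,\tilde X_{s_*})-\frac{\beta^2}2\int_0^{s_*}\tilde\zeta\,\Gamma,
$$

with equality when $\tilde T=T$. Since $\Psi(s_*,\cdot)$ is convex and $\mathbb E\,m_{s_*}m_s=\Gamma(s)$,

$$
\mathbb E\Psi(s_*,\tilde X_{s_*})\ge\mathbb E\Psi(s_*,X_{s_*})+\beta^2\int_0^{s_*}(\tilde\zeta-\zeta)\Gamma.
$$

Thus $\psi(r,\tilde T)-\psi(r,T)\ge\frac{\beta^2}2\int(\tilde\zeta-\zeta)\Gamma$, which is Eq. (12) by Fubini's theorem. ∎

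In particular,

$$
|\psi(r,T)-\psi(\tilde r,\tilde T)|\le\tfrac12\beta^2L^2\big(|r-\tilde r|+\|T-\tilde T\|_{L^1}\big). \tag{13}
$$

It follows that replacing $Q$ by $\min(Q,L^2)$ can only increase $S(R,Q)$. We may therefore maximize over the set $\mathcal P_0$ of paths bounded by $L^2$, which is compact in $L^2[0,1]$. Since $0\le\partial_r\psi\le\beta^2L^2/2$, all minima over $R$ are attained in $[0,L^2]$.

### 2.2 Two bounds

We need one bound on the Kac free energy in each direction. For $K>0$, let $W_K$ denote convolution by $w$ on the continuum torus $(\mathbb R/K\mathbb Z)^d$. Eqs. (4) and (5) apply to $W_K$ and bounded measurable profiles, with site averages replaced by spatial averages.

**Proposition 5.**

*(a) Let $A$ be any set of configurations of positive measure, possibly depending on $n$ and $\ell$, and let $Z_W[A]$ be the partition function restricted to $A$. In the Kac limit,*

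$$
-\frac{\mathbb E\log Z_W[A]}{N\beta}\ge\inf_{\sigma\in A}\sup_QS_W(\sigma^2,Q)-o(1).
$$

*(b) Let $R:\mathbb R^d\to\mathbb R$ be bounded, measurable and periodic with period $K_0$ in each coordinate. Then*

$$
f_w^+\le\sup_{K\in K_0\mathbb N}\ \sup_QS_{W_K}(R,Q).
$$

The proof combines the Parisi formula for vector spins with coarse-graining as in Ref. [4], and is given in App. A.

## 3 The max-min as a bound

We first prove Eq. (7). Its first inequality is the choice $Q=0$. For the second, use the same path $Q$ at every site. Then $\mathcal G(Q)=0$, so Eq. (5) gives $S_W(\sigma^2,Q)\ge\min_RS(R,Q)$, and Proposition 5(a) applies. For the upper bound, let $R$ be constant and equal to a minimizer of $f$. Then $\mathcal G(R)=0$, so $S_{W_K}(R,Q)\le f_{\rm MF}$ for all $Q$, and Proposition 5(b) applies.

Now fix $\Delta>0$. By Eq. (13) there is an $\epsilon>0$ such that $|S(r,Q)-S(r',Q)|\le\Delta/4$ for all $Q$ whenever $r\in[0,L^2]$ and $|r-r'|\le\epsilon$. For each integer $j$, let $Q^j\in\mathcal P_0$ maximize $S(j\epsilon,\cdot)$.

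Suppose $\mathcal G(\sigma^2)\le\eta$, and put $\rho=W\sigma^2$. Then

$$
\frac1N\sum_{i,k}W_{ik}(\rho_i-\rho_k)^2=2\big(\sigma^2,W^2(I-W)\sigma^2\big)\le2\eta.
$$

Set $j_i=\lfloor\rho_i/\epsilon+\theta\rfloor$. For $\theta$ uniform on $[0,1]$, the probability that $j_i\ne j_k$ is at most $|\rho_i-\rho_k|/\epsilon$. By the Cauchy–Schwarz inequality, there is thus a value of $\theta$ for which

$$
p:=\frac1N\sum_{i,k}W_{ik}\mathbf 1\{j_i\ne j_k\}\le\frac{\sqrt{2\eta}}\epsilon.
$$

Choose $Q_i=Q^{j_i}$. Since $|\rho_i-j_i\epsilon|\le\epsilon$, we have $S(\rho_i,Q_i)\ge f_{\rm MF}-\Delta/4$. We also have

$$
\operatorname{avg}\|WQ-Q\|_{L^1}\le L^2p,\qquad\mathcal G(Q)\le\int_0^1\big(Q,(I-W)Q\big)du\le\tfrac12L^4p.
$$

Eqs. (5) and (13) now give $S_W(\sigma^2,Q)\ge f_{\rm MF}-\Delta/4-Cp$, with $C$ depending only on $\beta$ and $L$. This is at least $f_{\rm MF}-\Delta/2$ if $\eta$ is small enough.

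By Proposition 5(a), the free energy restricted to $A=\{\mathcal G(\sigma^2)\le\eta\}$ exceeds the full free energy by at least $\Delta/2-o(1)$. (If $A$ has measure zero there is nothing to prove.) By Gaussian concentration, $\log Z_W[A]$ and $\log Z_W$ fluctuate by $O(\sqrt N)$. Hence $Z_W[A]/Z_W\to0$ in probability, which completes the proof of Theorem 1.

## 4 First-order transitions

### 4.1 Stripes

We prove Theorem 2(a). Let $D=R_2-R_1$, and for two paths define

$$
c(T,\tilde T)=S(R_1,T)+S(R_2,\tilde T)-2f_{\rm MF}\le0,\qquad e(T,\tilde T)=D^2-\|T-\tilde T\|^2.
$$

Both functions are continuous on the compact set $\mathcal P_0^2$. By hypothesis $c<0$ on the closed subset where $e\ge0$. Hence there are $\gamma\in(0,\frac12]$ and $\Delta>0$ such that

$$
c+\tfrac14\beta\gamma\,e\le-2\Delta. \tag{14}
$$

This extends to all pairs of paths, since truncation at $L^2$ can only increase $c$ and $e$.

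Let $\lambda=1/(1+2\gamma)$, and take the kernel

$$
\hat w(k)=\lambda e^{-\alpha^2|k|^2}+(1-\lambda)e^{-|k|^2/\alpha^2}.
$$

We claim that for small $\alpha$,

$$
\hat w(k)\le\frac1{1+\gamma(1-\cos k_1)}\qquad\text{for all }k. \tag{15}
$$

For $|k|\le1$, the right side is at least $1-\gamma|k|^2/2$. The left side is at most $1-(1-\lambda)(1-e^{-|k|^2})$, which is at most $1-\gamma|k|^2/2$ because $1-\lambda\ge\gamma$. For $|k|\ge1$, the right side is at least $\lambda$. The left side is at most $\lambda e^{-\alpha^2}+e^{-1/\alpha^2}$, which is below $\lambda$ for small $\alpha$.

Eq. (15) implies $\hat w(1-\hat w)\ge\gamma(1-\cos k_1)\hat w^2$. Writing $T=W_KQ$ and $\mathbf e_1$ for the first unit vector, Parseval's identity gives

$$
\mathcal G(Q)\ge\frac\gamma2\operatorname{avg}\|T(x)-T(x+\mathbf e_1)\|^2. \tag{16}
$$

Now choose the striped profile

$$
R(x)=\frac{R_1+R_2}2+\frac D{2\lambda}(-1)^{\lfloor x_1\rfloor},
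$$

which has period $2$. As $\alpha\to0$, $\hat w(k)\to\lambda$ at each $k\ne0$. Therefore $W_KR$ converges in $L^2$ to the function $r(x)$ that alternates between $R_2$ and $R_1$ on unit stripes, and

$$
\mathcal G(R)\to\lambda(1-\lambda)\frac{D^2}{4\lambda^2}=\frac{\gamma D^2}2.
$$

The errors do not depend on $K$ or $d$. Insert these limits and Eq. (16) into Eq. (5), and pair each point $x$ with $x+\mathbf e_1$. One point of each pair has $r=R_1$ and the other has $r=R_2$. Evaluating $c$ and $e$ on the two corresponding values of $T$, we obtain from Eqs. (13) and (14)

$$
S_{W_K}(R,Q)\le f_{\rm MF}+\tfrac12\operatorname{avg}\big(c+\tfrac14\beta\gamma e\big)+o_\alpha(1)\le f_{\rm MF}-\Delta+o_\alpha(1),
$$

uniformly in $Q$, $K$ and $d$. Proposition 5(b) gives $f_w^+\le f_{\rm MF}-\Delta/2$ for small $\alpha$.

### 4.2 The role of the susceptibility

The next lemma extends to general spins some facts that are familiar for Ising spins [17, 18].

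**Lemma 6.** *Every equilibrium has $0\le\chi\le1$. If $\mu$ is even, then $Q(0+)=0$, and $\chi=1$ whenever the support of the law of $Q$ accumulates at $0$.*

*Proof.* By Eq. (25) of App. A with $W$ the $1\times1$ identity, $f(R)-\beta R^2/4$ is a limit of concave functions. At a minimizer $R$ we therefore have

$$
S(R',Q)\le f(R')\le f(R)+\beta(R'-R)^2/4.
$$

Hence $\partial_RS(R,Q)=0$, that is, $R=\mathbb E\langle\sigma^2\rangle_{s_*,X_{s_*}}$ for $s_*\ge\sup Q$.

Let $\pi$ be the law of $Q(u)$ for uniform $u$, and let $G(s)=\int_0^s(\Gamma_{R,Q}(s')-s')ds'$. Fix $s\ge0$. Let $Q_\theta$ be the path with law $(1-\theta)\pi+\theta\delta_s$, and define $G_\theta$ from it in the same way. Lemma 4 with $T=Q_\theta$ and $\tilde T=Q$ gives

$$
0\ge S(R,Q_\theta)-S(R,Q)\ge\frac{\beta\theta}2\Big(G_\theta(s)-\int G_\theta\,d\pi\Big).
$$

Dividing by $\theta$ and letting $\theta\to0$ shows that $\pi$ is supported on the maxima of $G$ over $[0,\infty)$. Thus

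$$
\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad\text{for }q\in\operatorname{supp}\pi. \tag{17}
$$

At $q=0$ this uses $\Gamma(0)\ge0$.

By Eqs. (9), (10) and (17),

$$
\Psi''(0,0)=\mathbb E\Psi''(s_*,X_{s_*})+\beta^2\int_0^{s_*}\zeta\,\Gamma'=\beta^2\big(R-\Gamma(s_*)\big)+\beta^2\int_0^1\big[\Gamma(s_*)-Q(u)\big]du=\beta\chi.
$$

The first equality shows that $\chi\ge0$. Let $q_0=Q(0+)$. On $[0,q_0)$ we have $\zeta=0$, so $\Psi''$ is a martingale there and $\Gamma'$ is nondecreasing. Hence $\chi^2=\Gamma'(0)\le\Gamma'(q_0)\le1$.

If $\mu$ is even, then $\Gamma(0)=0$. If $q_0>0$, Eq. (17) would force $\Gamma'\equiv1$ on $[0,q_0]$. Then $\Psi''(q_0,B_{q_0})$ would have zero variance, so $\Psi''(q_0,\cdot)\equiv\beta$, contradicting $|\Psi'|\le\beta L$. Thus $q_0=0$. Finally, if points with $\Gamma(q)=q$ accumulate at $0$, then $\chi^2=\Gamma'(0)=1$. ∎

Theorem 2(b) follows. If $\chi_1=1$, then

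$$
\int_0^1(Q_2-Q_1)\,du=R_2-R_1+\frac{\chi_1-\chi_2}\beta\ge R_2-R_1>0. \tag{18}
$$

The function $Q_2-Q_1$ vanishes at $0+$, so it is not constant. Its $L^2$ norm therefore strictly exceeds its mean.

### 4.3 A four-state model

To prove Theorem 2(c), we arrange for a paramagnet with $\chi=1$ to coexist with a glass. Set $\beta=1$, fix a large $b$, and let $0\le p\le p_b=e^{-b^2/50}$. Define $a\in(0,1]$ by $(1-p)a^2+pb^2=1$, and put

$$
\nu_p=\frac{1-p}2(\delta_a+\delta_{-a})+\frac p2(\delta_b+\delta_{-b}),\qquad d\mu_p=e^{-\sigma^2/2}d\nu_p.
$$

This is a four-state Ghatak–Sherrington model. It has

$$
S(R,0)=\frac{R^2}4-\log\int e^{(R-1)\sigma^2/2}d\nu_p,\qquad S(1,0)=\frac14.
$$

The first two steps below hold for large $b$, uniformly in $p\le p_b$.

*Step 1: $Q=0$ is the unique maximizer at $R=1$.* Let $\Gamma=\Gamma_{1,0}$. By Lemma 4,

$$
S(1,Q)-S(1,0)\le\frac12\int_0^1du\int_0^{Q(u)}(\Gamma(s)-s)\,ds,
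$$

so it suffices to show that $\Gamma(s)<s$ for $s>0$. Here $X_s$ has the law of $s\sigma+B_s$ with $\sigma\sim\nu_p$, and $\langle\cdot\rangle_{s,X_s}$ is the conditional law of $\sigma$ given $X_s$. In particular $\Gamma\le1$, which settles $s>1$.

By Eq. (9), $\Gamma(0)=0$, $\Gamma'(0)=1$ and $\Gamma''=\mathbb E[\Psi'''^2-2\Psi''^3]$, so $\Gamma''(0)=-2$. One more application of Itô's formula writes $\Gamma'''$ as the expectation of a fixed polynomial in the conditional moments, of total degree $8$ in $\sigma$. Thus $|\Gamma'''|\le C\int\sigma^8d\nu_p\le2C$. It follows that $\Gamma(s)<s$ on some fixed interval $(0,s_0]$.

For $s\in[s_0,1]$, conditioning also on $|\sigma|$ gives $\Gamma(s)\le pb^2+\Gamma_{\rm I}(s)$, where $\Gamma_{\rm I}$ is the same function for $p=0$. Since $\Gamma_{\rm I}'=\mathbb E(1-m_s^2)^2<1$ for $s>0$, the difference $s-\Gamma_{\rm I}(s)$ has a positive minimum on $[s_0,1]$. This minimum exceeds $p_bb^2$ for large $b$.

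*Step 2: $f(R)>f(1)=1/4$ for $R\le1.02$, $R\ne1$.* For such $R$, the normalized measure proportional to $e^{(R-1)\sigma^2/2}\nu_p$ gives $\{\pm b\}$ weight at most $2e^{-b^2/100}$. Therefore

$$
\partial_R^2S(R,0)=\tfrac12-\tfrac14\operatorname{Var}(\sigma^2)>0.
$$

Since $\partial_RS(1,0)=0$ and $f(R)\ge S(R,0)$, the claim follows.

*Step 3: coexistence.* The function $\omega(p)=\min_{1.02\le R\le b^2}f(R)$ is continuous. At $p=0$ we have $S(R,0)=\frac14+\frac14(R-1)^2$, so $\omega(0)>1/4$.

At $p=p_b$, keep only one configuration $\sigma=b\tau$ in the partition function. Choose the signs $\tau_i$ one at a time, each minimizing its interaction with the earlier ones. This gives $-\mathbb EH(\tau)/N\to\frac23\sqrt{2/\pi}>0.53$ [19]. Hence

$$
f_{\rm MF}\le\log2+b^2(0.02+0.5-0.53)<1/4
$$

for large $b$, and Step 2 implies $\omega(p_b)<1/4$.

Let $p_*>0$ be the smallest solution of $\omega(p)=1/4$. At $p_*$, both $R_1=1$ and some $R_2\ge1.02$ minimize $f$. The only equilibrium at $R_1$ has $Q=0$, and so $\chi=1$. Parts (a) and (b) give $f_w^+<f_{\rm MF}$, with a gap independent of $d$.

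For $p<p_*$ the unique equilibrium is $(1,0)$. Finally, $f_W$ is continuous in $p$ at $p_*$, uniformly over admissible $W$. Indeed, the logarithms of the four weights vary continuously, and moving $a$ to $a'$ changes the covariance of $H_W$ by $O(N|a-a'|)$. The gap therefore persists for $p$ slightly below $p_*$, which proves Theorem 2(c).

## 5 Negative de Almeida–Thouless eigenvalues

### 5.1 The instability

For a constant path $t$, define

$$
\kappa(r,t)=\sup_{s\ge0,\ s\ne t}\ \frac2{(s-t)^2}\int_t^s\big[\Gamma_{r,t}(s')-\Gamma_{r,t}(t)\big]ds'. \tag{19}
$$

The expression under the supremum is a weighted average of $\Gamma'_{r,t}$ between $t$ and $s$. Hence $\Gamma'_{r,t}(t)\le\kappa\le\sup\Gamma'_{r,t}$, where $1-\Gamma'_{r,t}(t)$ is the replicon eigenvalue. The expression is also jointly continuous in $(r,t,s)$ and at most $2L^2/|s-t|$. So if $\kappa<1$ at one point, then $\kappa\le\bar\kappa<1$ in a neighborhood of it.

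Lemma 4 gives

$$
-\frac{\psi(r,T)}\beta\le-\frac{\psi(r,t)}\beta+\frac\beta2F_2(r,t)\int_0^1(T-t)\,du+\frac{\beta\kappa}4\|T-t\|^2. \tag{20}
$$

At a saddle point this yields $S(R,Q)\le S(R,q)-\frac\beta4(1-\kappa)\|Q-q\|^2$, which justifies the name "strictly replica symmetric". Taking $T$ constant in Eq. (20) and using Eq. (11) shows that $J_{22}\le\kappa$ when $t>0$. Eq. (11) also gives $J_{12}=-J_{21}$.

Next we bound the effect of replica symmetry breaking on an inhomogeneous profile. Let $W=W_K$, and let $R(x)$ and $q(x)\ge0$ satisfy $\kappa(WR,Wq)\le\bar\kappa<1$ everywhere. Let $E=F_2(WR,Wq)-q$ be the error in the self-consistency equation. For any $Q$, put $Y(u)=Q(u)-q$. Eq. (20) and the inequality $(Y,WY)\ge(WY,WY)$ give

$$
S_W(R,Q)-S_W(R,q)\le\int_0^1\Big[\frac\beta2(E,WY)-\frac\beta4(1-\bar\kappa)(WY,WY)\Big]du\le\frac{\beta\,(E,E)}{4(1-\bar\kappa)}. \tag{21}
$$

We now prove Theorem 3(a). Denote the equilibrium by $(R_*,q_*)$. The eigenvalues of $J$ are distinct and larger than one, so $\det(I-\lambda J)<0$ for some $\lambda\in(0,1)$. For any kernel, $\hat w$ is continuous, equals one at the origin and vanishes at infinity. Hence $\hat w(k\mathbf e_1)=\lambda$ for some $k>0$. Take

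$$
R(x)=R_*+\epsilon\cos kx_1,\qquad q(x)=q_*+\epsilon v\cos kx_1,\qquad v=\frac{\lambda J_{21}}{1-\lambda J_{22}},
$$

and let $K$ be any multiple of $2\pi/k$. Note that $1-\lambda J_{22}>0$, and that $q(x)>0$ for small $\epsilon$.

This choice of $v$ makes $E=O(\epsilon^2)$, so the right side of Eq. (21) is $O(\epsilon^4)$. Expanding Eq. (4) with the help of Eq. (11),

$$
\begin{aligned}
S_W(R,q)&=f_{\rm MF}+\frac{\beta\lambda\epsilon^2}8\Big[1-\lambda J_{11}+2\lambda J_{21}v-(1-\lambda J_{22})v^2\Big]+O(\epsilon^3)\\
&=f_{\rm MF}+\frac{\beta\lambda\epsilon^2}8\,\frac{\det(I-\lambda J)}{1-\lambda J_{22}}+O(\epsilon^3).
\end{aligned}
$$

The $\epsilon^2$ term is negative. All of these quantities, including the errors, depend on $w$, $d$ and $K$ only through $\lambda$. Fixing a small $\epsilon$ and applying Proposition 5(b) proves the claim.

### 5.2 A soft-spin model at zero temperature

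We construct $U$ by prescribing the response of a spin to its cavity field. Define

$$
M(t)=\mathbb E\Big(\frac65-\cos(\sqrt t\,z)\Big)^2=\frac{36}{25}-\frac{12}5e^{-t/2}+\frac{1+e^{-2t}}2.
$$

The construction rests on the two inequalities

$$
\mathbb E\sin^2z=0.432\ldots\ <\ M(1)=0.551\ldots\ <\ M'(1)=0.592\ldots \tag{22}
$$

The first will give replica symmetry, and the second will give negative eigenvalues.

For small parameters $\eta,\delta>0$, let $y(t)=e^{-t}-e^{-1}$ and $\phi(t)=y^2(\eta^2-y^2)$. Then $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. Write $\phi(t)=\sum_{j=0}^4c_je^{-jt}$ and put $V(h)=\sum_jc_j\cos(\sqrt{2j}\,h)$, so that $\mathbb EV(\sqrt tz)=\phi(t)$. Define

$$
g(h)=\frac{x_0h^2}2+\frac12\Big(\frac{6h}5-\sin h\Big)+\delta V(h),\qquad x_0=\Big(1-\frac{M(1)}4-\delta^2\,\mathbb EV'(z)^2\Big)^{1/2},
$$

and let $\rho(t)=\mathbb E\,g'(\sqrt tz)^2$. Since $V'$ is odd and $\mathbb E\,zV'(z)=2\phi'(1)=0$, we have $\rho(1)=1$. At $\delta=0$ we have $x_0=0.928\ldots$, and Eq. (22) gives

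$$
\mathbb E\,g''(z)^2=1-\frac{M(1)-\mathbb E\sin^2z}4<1,\qquad\rho'(1)=1+\frac{M'(1)-M(1)}4>1.01.
$$

First fix $\eta$ small. Then the following hold for all sufficiently small $\delta$:

- $\frac25\le g''\le\frac32$ everywhere, and $\mathbb E\,g''(z)^2<1$.
- On the compact interval $\mathcal I=\{t:|y(t)|\le2\eta\}$ we have $\rho'\ge1.005$ and $\rho\le2$.
- On $\mathcal I$, the function $\theta(t)=(t-\rho(t))/(4\rho(t))$ satisfies $|\theta|\le\frac16$.

The potential is $U(\sigma)=g^*(\sigma)+x_0\sigma^2/2$, where $g^*$ is the Legendre transform of $g$. It is smooth and convex, since $(g^*)''\in[\frac23,\frac52]$. For $t\ge0$ and $|x-x_0|\le\frac16$, define

$$
\Phi(t,x)=\mathbb E\max_{\sigma\in\mathbb R}\Big[\sqrt t\,z\sigma+\frac{x\sigma^2}2-U(\sigma)\Big]-\frac{xt}2.
$$

At $x=x_0$ the maximizer is $g'(\sqrt tz)$. Thus $\Phi(t,x_0)=\delta\phi(t)$ and $2\partial_x\Phi(t,x_0)=\rho(t)-t$. The point $(1,x_0)$ is therefore critical, with $\Phi=0$ and second derivatives

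$$
A_0:=2\partial_t\partial_x\Phi=\rho'(1)-1,\qquad B_0:=2\partial_x^2\Phi=2\,\mathbb E\,g'(z)^2g''(z),\qquad C_0:=2\partial_t^2\Phi=2\delta\phi''(1).
$$

All three are positive, and $B_0C_0<A_0^2$ for small $\delta$.

We also need a global bound. Write $\sigma=g'(h)+\xi$, so that $h\sigma-g^*(\sigma)\le g(h)-\xi^2/3$. For $|\theta|\le\frac16$, adding $\theta\sigma^2/2$ and maximizing over $\xi$ gives

$$
\Phi(t,x_0+\theta)\le\delta\phi(t)+\tfrac12\theta\big(\rho(t)-t\big)+\theta^2\rho(t).
$$

On $\mathcal I$ choose $x(t)=x_0+\theta(t)$. The right side becomes

$$
\delta\phi(t)-\frac{(\rho(t)-t)^2}{16\rho(t)}\le\Big(\delta\eta^2-\frac1{32\cdot200^2}\Big)(t-1)^2.
$$

Outside $\mathcal I$ choose $x(t)=x_0$, which gives $\Phi\le-12\delta\eta^4$. We now fix $\delta$ small enough for all the conditions above and for the last bracket to be negative. Then there is a $c>0$ such that

$$
\Phi(t,x(t))\le-c\min\{(t-1)^2,1\}\qquad\text{for all }t\ge0. \tag{23}
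$$

### 5.3 Positive temperature

We now prove Theorem 3(b). All limits in this subsection are taken as $L\to\infty$, uniformly in $\beta\ge L$. Define

$$
\Phi_\beta(t,x):=-S\Big(t+\frac x\beta,\,t\Big)=\frac1\beta\mathbb E\log\int_{-L}^Le^{\beta[\sqrt tz\sigma+x\sigma^2/2-U(\sigma)]}d\sigma-\frac{xt}2-\frac{x^2}{4\beta}.
$$

*Convergence.* We claim that $\Phi_\beta\to\Phi$ in $C^2$ on $\{\frac12\le t\le2,\ |x-x_0|\le\frac16\}$. In this region $U''-x\in[\frac12,\frac83]$. Fix the field $h=\sqrt tz$, and let $\sigma_h$ maximize the exponent over $\mathbb R$. By Laplace's method, locally uniformly in $(h,x)$, $\beta^{-1}$ times the logarithm of the integral converges to the maximum, and

$$
\langle\sigma^2\rangle\to\sigma_h^2,\qquad\beta\operatorname{Var}(\sigma^2)\to\frac{4\sigma_h^2}{U''(\sigma_h)-x}.
$$

This is convergence of the function and of its first two $x$-derivatives. By strong log-concavity, all three are bounded by $C(1+h^2)$. Derivatives in $t$ can be placed on the Gaussian density of $h$, so dominated convergence proves the claim.

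*The eigenvalues.* The critical point $(1,x_0)$ of $\Phi$ is nondegenerate, so $\Phi_\beta$ has a critical point $(q_\beta,x_\beta)\to(1,x_0)$. With $R_\beta=q_\beta+x_\beta/\beta$, the pair $(R_\beta,q_\beta)$ is a saddle point. By Eq. (11), in the coordinates $(t,x)$ the map $F$ reads

$$
(t,x)\mapsto\Big(t+2\partial_x\Phi_\beta-\frac2\beta\partial_t\Phi_\beta,\ \ x+2\partial_t\Phi_\beta\Big).
$$

Hence $I-J$ is conjugate to a matrix converging to

$$
-\begin{pmatrix}A_0&B_0\\C_0&A_0\end{pmatrix}.
$$

The eigenvalues $-A_0\pm\sqrt{B_0C_0}$ of this matrix are distinct and negative. The same therefore holds for $I-J$ when $L$ is large.

*Strict replica symmetry.* Let $\Gamma=\Gamma_{R_\beta,q_\beta}$. For $s\ge q_\beta$, the negative log-density of $\langle\cdot\rangle_{s,h}$ has second derivative at least $\beta(U''-x_\beta)$. The Brascamp–Lieb inequality [20] gives

$$
\Psi''/\beta=\beta\operatorname{Var}(\sigma)\le\big\langle(U''-x_\beta)^{-1}\big\rangle_{s,h}.
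$$

By Jensen's inequality, $\Gamma'(s)\le\mathbb E\langle(U''-x_\beta)^{-2}\rangle_{s,X_s}$. The right side does not depend on $s\ge q_\beta$, by the martingale property. For $s\le q_\beta$, Eq. (9) gives $\Gamma'(s)\le\Gamma'(q_\beta)$. Therefore

$$
\kappa(R_\beta,q_\beta)\le\mathbb E\big\langle(U''-x_\beta)^{-2}\big\rangle_{q_\beta,\sqrt{q_\beta}z}\longrightarrow\mathbb E\,g''(z)^2<1.
$$

In particular $f(R_\beta)=-\Phi_\beta(q_\beta,x_\beta)\to0$.

*Global optimality.* It remains to show that $R_\beta$ is the only minimizer of $f$. We use $f(R)\ge S(R,t)$ with a suitable constant path $t$.

For $R$ near $1$, take $x=x_\beta-(A_0/B_0)(R-R_\beta)$ and $t=R-x/\beta$. The function $R\mapsto S(R,t)=-\Phi_\beta(t,x)$ equals $f(R_\beta)$ at $R_\beta$ and is stationary there. Its second derivative converges, uniformly near $R=1$, to a continuous function whose value at $1$ is $(A_0^2/B_0-C_0)/2>0$. So there is a fixed $\eta'\in(0,1)$ such that, for large $L$, $f(R)>f(R_\beta)$ whenever $|R-1|\le\eta'$ and $R\ne R_\beta$.

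For $R\ge0$ with $|R-1|>\eta'$, take $x=x(R)$ and $t=\max(R-x/\beta,0)$. Then $x'=\beta(R-t)$ satisfies $x'\le x$ and $x't=xt$. Bounding the integral by its length times its largest value,

$$
-S(R,t)=\Phi_\beta(t,x')\le\Phi(t,x(R))+\frac{\log2L}\beta\le-c\eta'^2+o(1).
$$

The last step uses Eq. (23) and $|t-R|\le2/\beta$. The error is uniform in $R$, by compactness on $\mathcal I$ and because $\phi$ is Lipschitz elsewhere. Hence $f(R)>f(R_\beta)$ in this range as well, which completes the proof.

## 6 Conclusion

The min-max prescription is exact at infinite range, but it does not always describe the same spins with long finite-range interactions. For the two-body models studied here, a failure is possible only when the min and the max do not commute, and the max-min bounds its size. Failure does occur, for suitable kernels, at first-order transitions where the overlap jumps by more than the self-overlap. It occurs for all kernels at strictly replica symmetric equilibria with $q>0$ and two distinct negative longitudinal eigenvalues. In both cases the self-overlap is modulated on the scale of the interaction range.

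We do not know whether the optimal pattern is periodic, or whether it has long-range order at large finite $\ell$. Our examples were also chosen to make the proofs short. It would be interesting to test the two criteria, which involve only mean-field quantities, in the spin-1 model in a field and in quantum spin glasses.

## Appendix A From the lattice to the action

We first introduce a softened version of the restricted partition function of Ref. [5]. For $R\in\mathbb R^N$, let

$$
Z_W(R)=\int\exp\Big[-\beta H_W(\sigma)-\frac{N\beta^2}4\big(\sigma^2-R,W(\sigma^2-R)\big)\Big]d\mu^{\otimes N},\qquad f_W(R)=-\frac{\mathbb E\log Z_W(R)}{N\beta}.
$$

For admissible $W$ we have $f_W\le f_W(R)$.

Along the segment from $W$ to $W'$, Gaussian integration by parts shows that the derivative of $f_W$ is

$$
\frac\beta4\,\mathbb E\Big\langle\big(\sigma\sigma',(W'-W)\sigma\sigma'\big)-\big(\sigma^2,(W'-W)\sigma^2\big)\Big\rangle,
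$$

where $\sigma$ and $\sigma'$ are two replicas. Hence, for any symmetric matrices with nonnegative entries,

$$
|f_W-f_{W'}|\le\frac{\beta L^4}{2N}\sum_{i,j}|W_{ij}-W'_{ij}|. \tag{24}
$$

In the same calculation for $f_W(R)$, the one-replica term cancels if $WR=W'R$. If in addition $W'-W$ is positive semidefinite, it follows that $f_W(R)\le f_{W'}(R)$.

Our main external input is the Parisi formula for vector spins with self-overlap correction and convex covariance (Ref. [21], Corollary 8.3, as stated in Eqs. (1.3) and (1.7) of Ref. [22]). We need the following case. Let $W$ be a fixed admissible matrix, and let $E_m$ be the $m\times m$ matrix with all entries $1/m$. Then

$$
\lim_{m\to\infty}f_{W\otimes E_m}(R\otimes\mathbf 1)=\sup_QS_W(R,Q). \tag{25}
$$

To match those references, regard the system as $m$ vector spins, each with one component per row of $W$. The covariance function is $\xi(A)=\frac{\beta^2}2\sum_{a,b}W_{ab}A_{aa}A_{bb}$, which is convex. The field conjugate to the self-overlap is $\frac{\beta^2}2\operatorname{diag}(WR)$. Since $\nabla\xi$ is diagonal and the single-spin measure is a product, the cascade term of the Parisi functional equals $\sum_a\psi((WR)_a,(WQ)_a)$.

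The matrix $W\otimes I_m$ describes $m$ independent copies of the model. It dominates $W\otimes E_m$ and acts in the same way on $R\otimes\mathbf 1$. The comparison above and Eq. (25) therefore give Guerra's bound at finite $N$:

$$
f_W(R)\ge\sup_QS_W(R,Q). \tag{26}
$$

**Proof of Proposition 5(a).** The diagonal entries of Eq. (6) are at most the mass of $w$ on $\ell^{-1}([-1,1]^d+n\mathbb Z^d)$. Thus $\operatorname{tr}W=o(N)$ in the Kac limit. For fixed $\epsilon>0$, only $o(N)$ eigenvalues of $W$ exceed $\epsilon$.

Project $\{\sigma^2:\sigma\in A\}$ onto the corresponding eigenvectors, and take a maximal $\sqrt\epsilon$-separated subset. This gives a set $\mathcal N\subset A$ of size $e^{o(N)}$ such that every $\sigma\in A$ has some $\tau\in\mathcal N$ with

$$
\big(\sigma^2-\tau^2,W(\sigma^2-\tau^2)\big)\le\epsilon(1+L^4).
$$

Consequently

$$
Z_W[A]\le e^{N\beta^2\epsilon(1+L^4)/4}\sum_{\tau\in\mathcal N}Z_W(\tau^2).
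$$

Each $\log Z_W(\tau^2)$ is an $O(\sqrt N)$-Lipschitz function of the couplings. By Gaussian concentration, the expectation of their maximum exceeds the maximum of their expectations by $o(N)$. Apply Eq. (26) and let $\epsilon\to0$. ∎

**Proof of Proposition 5(b).** Fix $K\in K_0\mathbb N$. Divide the continuum torus into $M^d$ equal cells, and let $P$ denote averaging over cells. Then $V=PW_KP$ is an admissible $M^d\times M^d$ matrix.

Changing $\ell$ by a factor tending to one is harmless, by Eq. (24) and the continuity of dilations in $L^1$. We may thus assume that $K\ell/M$ is an integer. Tile the lattice by cubes of side $K\ell$, leaving out a vanishing fraction of sites. We modify $W$ in two steps:

1. Delete the bonds between different cubes and make each cube periodic. The change, measured by $N^{-1}\sum_{i,j}|W_{ij}-W'_{ij}|$, is at most $2\int w(x)\min(1,|x|_1/K)\,dx+o(1)$.
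2. Within each cube, replace the matrix by $V\otimes E_m$ with $m=(K\ell/M)^d$. The change is at most the normalized $L^1$ distance between the periodized kernel and its averages over pairs of cells. This vanishes as $M\to\infty$ at fixed $K$.

Eqs. (24) and (25) now give

$$
f_w^+\le\sup_QS_V(PR,Q)+o_K(1)+o_M(1), \tag{27}
$$

where $Q$ is constant on cells.

It remains to replace $V$ by $W_K$. For such $Q$, let

$$
\mathcal E^2=\int_0^1(Q,W_KQ)\,du=\int_0^1(Q,VQ)\,du.
$$

By Eq. (13), $S_V(PR,Q)\le C(1+\mathcal E)-\beta\mathcal E^2/4$, while $S_V(PR,0)\ge-C$. The supremum in Eq. (27) can therefore be restricted to $\mathcal E\le C'$, uniformly in $M$.

The operator $W_K^{1/2}$ is compact and $P\to I$ strongly, so $\|(I-P)W_K^{1/2}\|\to0$. It follows that $VQ-W_KQ\to0$ in $L^2$, uniformly on $\{\mathcal E\le C'\}$. Also $PR\to R$ in $L^2$. Eq. (13) then gives

$$
\sup_QS_V(PR,Q)\le\sup_QS_{W_K}(R,Q)+o_M(1).
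$$

Insert this into Eq. (27), and let $M\to\infty$ and then $K\to\infty$. ∎
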